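# A short termination proof for binary trust-region steepest descent

Claude

*Autonomous unpublished manuscript*

**Abstract** Hahn, Leyffer and Sager proved that their inexact trust-region method over the measurable sets of a finite atomless measure space stops at an approximately stationary set. Their objective is bounded below and is the composition of a function with Lipschitz continuous derivative and a vector measure dominated by a multiple of the underlying measure. We give a short, self-contained proof of this theorem for the same algorithm and the full range of parameters. The original proof constructs a comparison set and shows that the computed step is nearly optimal among all admissible sets. We replace both arguments by the integration of one pointwise inequality. The proof also bounds the total number of iterations. For termination alone, Lipschitz continuity of the derivative can be weakened to continuity.

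**Keywords** Binary optimal control · Trust-region methods · Finite termination · Bathtub principle

**Mathematics Subject Classification** 49M05 · 90C30 · 90C48

## 1 Introduction

This note concerns the problem

$$\min_{U\in\Sigma}\ \mathcal J(U),\qquad \mathcal J=J\circ\nu, \tag{1}$$

in which $(\Omega,\Sigma,\mu)$ is a finite atomless measure space, $\nu$ is a vector measure with values in a Banach space $Y$, and $J\colon Y\to\mathbb R$ is differentiable. In binary optimal control, $\nu(U)$ is the characteristic function of the set on which the control is switched on, and $J$ is the reduced cost.

Hahn, Leyffer and Sager [3] treat (1) by a trust-region method. It replaces $U$ by the symmetric difference $U\triangle D$, where $D$ is an approximate sublevel set of an approximate gradient density $g$ and has measure at most the radius $\Delta$. Their main theorem [3, Thm. 3] says that, under the hypotheses of Theorem 1 below, the method stops at an $\varepsilon$-stationary set. It rests on the estimate

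$$\int_D g\,\mathrm d\mu\le\frac{\Delta}{\mu(\Omega)}\int_\Omega\min\{0,g\}\,\mathrm d\mu+\delta\Delta,$$

where $\delta$ is the tolerance of the step computation.

The original proof reaches this estimate in two stages. First, [3, Lem. 4] constructs a set of prescribed measure that carries a proportional share of the available descent. This takes a quantile, two monotone limits of sublevel sets, the splitting of a level set, and an argument by contradiction. Second, [3, Lem. 9] shows by an exchange argument that $D$ is nearly as good as any admissible set, including the one just constructed.

We know of no other proof for this inexact algorithm, but there are several related analyses. Manns et al. [6] obtain stronger convergence results under a compactness assumption. Manns [5] studies trust-region methods in metric spaces, taking a lower bound on the predicted decrease as a hypothesis. Wachsmuth [11,12] analyzes line-search methods whose steps are required to carry a proportional share of the descent, and in [11] obtains such sets from Lyapunov's convexity theorem. That theorem could replace the first stage above, but it is deeper than the lemma it would replace, and the second stage would remain.

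**Contribution** We remove both stages. The computed step can be compared directly with the constant function $\Delta/\mu(\Omega)$, so no comparison set is needed. The comparison is the pointwise inequality (7), whose integral gives the estimate with the same constant. We then show that the radii are summable, which handles accepted and rejected steps together. No result of [3] is used. Two short corollaries give an iteration bound under the Lipschitz hypothesis and termination when the derivative is only continuous.

The techniques are classical. Pointwise comparison with a threshold is the device behind the Neyman–Pearson lemma [8] and the bathtub principle [4, Thm. 1.14]. Arguing through summable radii goes back to Powell [9]; see also Moré [7]. Our potential is a variant of one used by Chen, Menickelly and Scheinberg [2], who combine the objective with the squared radius. The algorithm, the theorem, and the accounting of gradient errors in the stopping and acceptance tests are due to [3].

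**Outline** Section 2 fixes notation and recalls two textbook facts. Section 3 describes the method and proves the theorem and its corollaries. Section 4 concludes.

## 2 Preliminaries and notation

We write $m:=\mu(\Omega)$ and denote the characteristic function of $D$ by $\chi_D$. Each element of $L^1(\Omega,\mu)$ is identified with a fixed real-valued measurable representative $g$. We put

$$g^-:=\max\{0,-g\},\qquad \mathcal L_{g\le\eta}:=\{x\in\Omega\mid g(x)\le\eta\},$$

and define $\mathcal L_{g<\eta}$ likewise. A vector measure is a map from $\Sigma$ to a Banach space that is countably additive in norm.

The following two facts serve only to make the algorithm well defined. The first provides its gradient, and the second ensures that its step can be chosen.

**Lemma 1** (Radon–Nikodym [1, Thm. 3.2.2]) *Let $\mu$ be a finite measure and $\varphi$ a finite signed measure that vanishes on $\mu$-nullsets. Then some $g\in L^1(\Omega,\mu)$ satisfies $\varphi(D)=\int_D g\,\mathrm d\mu$ for all $D\in\Sigma$.*

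**Lemma 2** (Sierpiński [10]; see also [1, Sect. 1.12]) *Let $\mu$ be finite and atomless, $A\in\Sigma$, and $0\le\theta\le\mu(A)$. Then $A$ has a measurable subset of measure $\theta$.*

## 3 Algorithm

We first define the gradient density, then estimate a single step, and finally analyze the outer loop. The standing hypotheses are as follows.

**Assumption 1**

1. $(\Omega,\Sigma,\mu)$ is a finite atomless measure space, and $Y$ is a real Banach space.
2. $\nu\colon\Sigma\to Y$ is a vector measure, and there is $C>0$ with $\|\nu(D)\|_Y\le C\mu(D)$ for all $D\in\Sigma$.
3. $J\colon Y\to\mathbb R$ is Fréchet differentiable, and $\mathcal J=J\circ\nu$.

This is equivalent to [3, Assumption 1], since the bounded variation required there follows from item 2. We write $K:=\operatorname{conv}\nu(\Sigma)$.

### 3.1 Taylor expansion

Fix $U\in\Sigma$. The increment

$$d_U(D):=\nu(U\triangle D)-\nu(U)=\nu(D\setminus U)-\nu(D\cap U)$$

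is countably additive in $D$ and satisfies

$$\|d_U(D)\|_Y\le C\mu(D). \tag{2}$$

Its composition with the bounded functional $J'(\nu(U))$ is therefore a finite signed measure that vanishes on nullsets. Lemma 1 gives the *gradient density* $g_U\in L^1(\Omega,\mu)$, characterized by

$$\int_D g_U\,\mathrm d\mu=J'(\nu(U))\,d_U(D)\qquad\forall D\in\Sigma. \tag{3}$$

Apply the mean value theorem to $s\mapsto J(\nu(U)+s\,d_U(D))$ on $[0,1]$. Together with (2) and (3), it yields a point $\xi\in K$ with $\|\xi-\nu(U)\|_Y\le C\mu(D)$ and

$$\begin{aligned}\mathcal J(U\triangle D)-\mathcal J(U)&=J'(\xi)\,d_U(D)\\&\le\int_D g_U\,\mathrm d\mu+C\mu(D)\,\|J'(\xi)-J'(\nu(U))\|_{Y^*}.\end{aligned} \tag{4}$$

### 3.2 Step determination

The following is [3, Procedure 1] in condensed form.

**Procedure 1** FindStep$(g,\Delta,\delta)$

1. If $\mu(\mathcal L_{g<0})\le\Delta$, return $\mathcal L_{g<0}$.
2. Set $(\eta_1,\eta_2):=(-\delta,0)$. While $\mu(\mathcal L_{g\le\eta_1})>\Delta$, replace $(\eta_1,\eta_2)$ by $(2\eta_1,\eta_1)$.
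3. While $\eta_2-\eta_1>\delta/2$, let the midpoint $\eta$ replace $\eta_1$ if $\mu(\mathcal L_{g\le\eta})\le\Delta$, and let it replace $\eta_2$ otherwise.
4. If $\eta_2=0$, return $\mathcal L_{g\le\eta_1}$. Otherwise return any $D\in\Sigma$ with
$$\mathcal L_{g\le\eta_1}\subseteq D\subseteq\mathcal L_{g\le\eta_2},\qquad \Delta\Big(1+\frac{\delta}{2\eta_2}\Big)\le\mu(D)\le\Delta.$$

**Lemma 3** *Let $\mu$ be finite and atomless, $g\in L^1(\Omega,\mu)$, $0<\Delta\le m$, and $\delta>0$. Then Procedure 1 is well defined and terminates. Every possible output $D$ satisfies $\mu(D)\le\Delta$ and*

$$-\int_D g\,\mathrm d\mu\ \ge\ \frac{\Delta}{m}\int_\Omega g^-\,\mathrm d\mu-\delta\Delta. \tag{5}$$

*Proof* Step 2 ends because $\mu(\mathcal L_{g\le\eta})\le\|g\|_{L^1}/|\eta|$ for $\eta<0$. Step 3 ends because each pass halves $\eta_2-\eta_1$. From the end of Step 2 onward, we have

$$\mu(\mathcal L_{g\le\eta_1})\le\Delta<\mu(\mathcal L_{g\le\eta_2}).$$

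By Lemma 2, a set of measure $\Delta$ lies between these two sublevel sets, so the choice in Step 4 is possible. In all cases $\mu(D)\le\Delta$.

Let $a:=0$ if the procedure returns in Step 1, and $a:=-\eta_2\ge0$ otherwise. The return conditions give

$$-g\ge a\ \text{ on }D,\qquad g^-\le a+\frac\delta2\ \text{ on }\Omega\setminus D,\qquad a\,\mu(D)\ge\Big(a-\frac\delta2\Big)\Delta. \tag{6}$$

For a return in Step 4, the second relation follows from $g>\eta_1\ge-a-\delta/2$ outside $D$. The third is trivial if $a=0$ and is the lower size bound of Step 4 if $a>0$.

At every point of $\Omega$,

$$(-g-a)\,\chi_D\ \ge\ \frac{\Delta}{m}\Big(g^--a-\frac\delta2\Big). \tag{7}$$

On $D$ this holds because $-g-a=g^--a\ge0$ and $\Delta/m\le1$. Outside $D$ the right-hand side is nonpositive. Integrating (7) gives

$$-\int_D g\,\mathrm d\mu-a\,\mu(D)\ \ge\ \frac{\Delta}{m}\int_\Omega g^-\,\mathrm d\mu-\Big(a+\frac\delta2\Big)\Delta,$$

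and adding the third relation in (6) proves (5). □

### 3.3 Termination

The outer loop is [3, Algorithm 2], with its tolerances expressed through one number $\delta$.

**Algorithm 2** Given $U_0,\Delta_0,\Delta_{\max},\varepsilon,\sigma_1,\sigma_2,\omega$, put $\delta:=\omega\varepsilon/(3m)$. For $i=0,1,2,\dots$:

1. Choose any $\tilde g_i\in L^1(\Omega,\mu)$ with $\|\tilde g_i-g_{U_i}\|_{L^1}<\delta\Delta_i$.
2. If $\int_\Omega\tilde g_i^-\,\mathrm d\mu<\varepsilon-\delta m$, stop and return $U_i$.
3. Compute $D_i:=\text{FindStep}(\tilde g_i,\Delta_i,\delta)$ and
$$p_i:=-\int_{D_i}\tilde g_i\,\mathrm d\mu,\qquad \rho_i:=\frac{\mathcal J(U_i)-\mathcal J(U_i\triangle D_i)}{p_i}.$$
4. If $\rho_i<\sigma_1$, *reject* the step: set $U_{i+1}:=U_i$ and $\Delta_{i+1}:=\Delta_i/2$.
5. Otherwise *accept* it: set $U_{i+1}:=U_i\triangle D_i$. Set $\Delta_{i+1}:=\min\{\Delta_{\max},2\Delta_i\}$ if $\rho_i>\sigma_2$, and $\Delta_{i+1}:=\Delta_i$ if not.

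**Theorem 1** (Hahn, Leyffer and Sager [3, Thm. 3]) *Let Assumption 1 hold, let $\mathcal J$ be bounded below, and suppose that for some $L>0$*

$$\|J'(x)-J'(y)\|_{Y^*}\le L\|x-y\|_Y\qquad\forall x,y\in K. \tag{8}$$

*Let $U_0\in\Sigma$, $\varepsilon>0$, and*

$$0<\Delta_0\le\Delta_{\max}\le m,\qquad 0<\sigma_1<\sigma_2\le1,\qquad 0<\omega<\frac{3-3\sigma_1}{3-2\sigma_1}.$$

*Then every run of Algorithm 2 stops after finitely many iterations, and the returned set satisfies*

$$\mathcal J(U_i)\le\mathcal J(U_0),\qquad\int_\Omega\min\{0,g_{U_i}\}\,\mathrm d\mu>-\varepsilon.$$

Condition (8) is printed in [3, Eq. (10)] with a sum in place of the difference, although the difference is what is used there. The printed condition forces $J'=0$ on $K$, so it is covered as well.

*Proof* Throughout the run, $0<\Delta_i\le m$. If the algorithm stops in iteration $i$, then

$$\int_\Omega g_{U_i}^-\,\mathrm d\mu\le\int_\Omega\tilde g_i^-\,\mathrm d\mu+\delta\Delta_i<\varepsilon,$$

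which is the stationarity claim. In every other iteration, Lemma 3 and the failed stopping test give

$$p_i\ge\kappa\Delta_i,\qquad\text{where }\ \kappa:=\frac\varepsilon m-2\delta=\frac{(3-2\omega)\varepsilon}{3m}>0. \tag{9}$$

Thus $\rho_i$ is defined, and an accepted step lowers $\mathcal J$ by at least $\sigma_1\kappa\Delta_i$. In particular, $\mathcal J(U_i)\le\mathcal J(U_0)$. It remains to exclude an infinite run.

Consider the nonnegative numbers

$$\Phi_i:=\frac{3}{\sigma_1\kappa}\big(\mathcal J(U_i)-\inf\mathcal J\big)+2\Delta_i.$$

An acceptance lowers the first term by at least $3\Delta_i$ and raises the second by at most $2\Delta_i$. A rejection leaves the first unchanged and lowers the second by $\Delta_i$. Hence $\Phi_{i+1}\le\Phi_i-\Delta_i$. Summing over all iterations that do not stop, we obtain

$$\sum_i\Delta_i\le\Phi_0. \tag{10}$$

Let $\xi_i$ be the point in (4) for $(U_i,D_i)$, and put $e_i:=\|J'(\xi_i)-J'(\nu(U_i))\|_{Y^*}$. If step $i$ is rejected, then (4) and the accuracy of $\tilde g_i$ give

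$$-\sigma_1p_i<\mathcal J(U_i\triangle D_i)-\mathcal J(U_i)\le-p_i+\delta\Delta_i+C\Delta_ie_i.$$

By (9), a rejection therefore requires

$$Ce_i>\gamma:=(1-\sigma_1)\kappa-\delta=\frac{\varepsilon}{3m}\big(3-3\sigma_1-\omega(3-2\sigma_1)\big)>0. \tag{11}$$

In an infinite run, (8) and (10) would give $e_i\le LC\Delta_i\to0$. By (11), all but finitely many steps would be accepted. The radii would then be positive and eventually nondecreasing, which contradicts (10). □

### 3.4 Two consequences

The same estimates yield two further statements. The first counts all iterations. A bound of the same order for the accepted ones is implicit in [3].

**Corollary 1** *Under the hypotheses of Theorem 1, and with $\Phi_0$ and $\gamma$ as in its proof, the algorithm stops at an index*

$$i\le\Phi_0\,\max\Big\{\frac1{\Delta_0},\ \frac{2LC^2}{\gamma}\Big\}.$$

*With all other data fixed, this bound is $O(\varepsilon^{-2})$ as $\varepsilon\to0$.*

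*Proof* The radius decreases only in a rejection, where it is halved. By (11) and $e_j\le LC\Delta_j$, a rejection requires $\Delta_j>\gamma/(LC^2)$. Every radius is therefore at least $\min\{\Delta_0,\gamma/(2LC^2)\}$, and (10) gives the bound. Both $\kappa$ and $\gamma$ are proportional to $\varepsilon$. □

**Corollary 2** *Theorem 1 remains true if (8) is replaced by norm continuity of the restriction $J'|_K\colon K\to Y^*$, with all other hypotheses retained.*

*Proof* Condition (8) was used only to show that $e_i\to0$ in an infinite run. For such a run, let $U_*:=\bigcup_k\bigcap_{j\ge k}U_j\in\Sigma$. A point outside $\bigcup_{j\ge i}D_j$ belongs either to all or to none of the sets $U_j$ with $j\ge i$. Hence (10) gives

$$\mu(U_i\triangle U_*)\le\sum_{j\ge i}\Delta_j\to0.$$

By (2), $\nu(U_i)\to\nu(U_*)\in K$. Since $\|\xi_i-\nu(U_i)\|_Y\le C\Delta_i\to0$, the points $\xi_i\in K$ have the same limit. Continuity of $J'|_K$ at $\nu(U_*)$ yields $e_i\to0$. □

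## 4 Conclusions and outlook

The termination theorem of [3] follows from the pointwise inequality (7), the mean value theorem, and a telescoping sum. It requires neither the existence of a comparison set nor the near-optimality of the step among sets.

Atomlessness enters the proof only to guarantee that Step 4 of Procedure 1 has an admissible choice. The argument therefore also applies on a finite measure space with atoms, such as a fixed mesh, to any run in which that choice is always available. It would be useful to know how coarse a mesh can be while still ensuring this.

## References

1. Bogachev, V.I.: Measure Theory. Springer, Berlin (2007)
2. Chen, R., Menickelly, M., Scheinberg, K.: Stochastic optimization using a trust-region method and random models. Math. Program. **169**, 447–487 (2018). arXiv:1504.04231
3. Hahn, M., Leyffer, S., Sager, S.: Binary optimal control by trust-region steepest descent. Math. Program. (2022). https://doi.org/10.1007/s10107-021-01733-z
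4. Lieb, E.H., Loss, M.: Analysis, 2nd edn. American Mathematical Society, Providence (2001)
5. Manns, P.: Convergence of trust-region algorithms in metric spaces. arXiv:2412.11991 (2024)
6. Manns, P., Hahn, M., Kirches, C., Leyffer, S., Sager, S.: On convergence of binary trust-region steepest descent. J. Nonsmooth Anal. Optim. **4** (2023). https://doi.org/10.46298/jnsao-2023-10164
7. Moré, J.J.: Recent developments in algorithms and software for trust region methods. In: Bachem, A., Grötschel, M., Korte, B. (eds.) Mathematical Programming: The State of the Art, pp. 258–287. Springer, Berlin (1983)
8. Neyman, J., Pearson, E.S.: On the problem of the most efficient tests of statistical hypotheses. Philos. Trans. R. Soc. Lond. A **231**, 289–337 (1933)
9. Powell, M.J.D.: Convergence properties of a class of minimization algorithms. In: Mangasarian, O.L., Meyer, R.R., Robinson, S.M. (eds.) Nonlinear Programming 2, pp. 1–27. Academic Press, New York (1975)
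10. Sierpiński, W.: Sur les fonctions d'ensemble additives et continues. Fund. Math. **3**, 240–246 (1922)
11. Wachsmuth, D.: A numerical solution approach for non-smooth optimal control problems based on the Pontryagin maximum principle. arXiv:2406.19010 (2024)
12. Wachsmuth, D.: A topological derivative-based algorithm to solve optimal control problems with $L^0(\Omega)$ control cost. J. Nonsmooth Anal. Optim. **5** (2024). https://doi.org/10.46298/jnsao-2024-12366
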